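\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\bbZ{{\mathbb Z}}
\def\bbR{{\mathbb R}}
\def\bbC{{\mathbb C}}
\def\bbE{{\mathbb E}}
\def\tr{{\rm Tr}\,}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{A Short Proof of the Existence Theorem for Hermitian Determinantal Random Point Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Macchi--Soshnikov theorem: a Hermitian locally
trace class operator $K$ on $L^2(E)$ gives rise to a determinantal random point
field exactly when $0\le K\le 1$, and the field is then unique. Here $E$ is
$\bbR^d$, $\bbZ^d$, or any complete separable metric space with a measure that is
finite on bounded sets. The first section contains the definitions and a
comparison with earlier proofs. In the second we read off uniqueness and
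necessity from the generating function. In the last we construct the field. One
orthogonal projection writes each Janossy density as a known product of two
factors, the first non-negative because $K\ge 0$ and the second because $K\le 1$.
All admissible $K$ are treated at once, with no inversion of $1-K$, no
approximation of $K$, and no auxiliary projection fields.
\end{abstract}

\section{Definitions and Statement of the Theorem}

Let $E$ be a complete separable metric space with a Borel measure $dx$ that is
finite on bounded sets. This covers $\bbR^d$, $\bbZ^d$ and their finite products
and disjoint unions, which are the spaces considered in [So]. After a suitable
choice of metric it also covers any locally compact second countable Hausdorff
space with a Radon measure. All subsets of $E$ below are Borel.

A configuration is an unordered collection of particles in $E$, repetitions
allowed, such that the number $\#_A$ of particles in each bounded set $A$ is
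finite. We equip the space $X$ of configurations with the $\sigma$-algebra
generated by the functions $\#_A$. A random point field is a probability measure
on $X$.

\head{Definition 1} A random point field has correlation functions
$\rho_n$, $n\ge 1$, if each $\rho_n$ is non-negative almost everywhere on $E^n$,
is integrable over bounded sets, and
\begin{equation}\label{corr}
\bbE\prod_{j=1}^r n_j!\binom{\#_{A_j}}{n_j}
=\int_{A_1^{n_1}\times\dots\times A_r^{n_r}}\rho_n(x)\,dx
\end{equation}
whenever $A_1,\dots,A_r$ are disjoint and bounded and $n_1+\dots+n_r=n$.
\medskip

Throughout, $K$ is a bounded Hermitian operator on $L^2(E)$ which is locally
trace class: for each bounded $B$ the compression $K_B=\chi_BK\chi_B$, viewed as
an operator on $L^2(B)$, is trace class. We do not assume $K\ge0$. As usual, the
values of the kernel on the diagonal are fixed by the trace. Thus by a
{\it kernel} of $K$ we mean a measurable function $K(x,y)$ such that, for every
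bounded $B$, its restriction to $B^2$ is a square integrable integral kernel of
$K_B$ and
\begin{equation}\label{trace}
\int_BK(x,x)\,dx=\tr K_B .
\end{equation}
Two kernels of $K$ agree almost everywhere on $E^2$, and their diagonals agree
almost everywhere on $E$. Hence the symmetric functions
\begin{equation}\label{rho}
\rho_n(x_1,\dots,x_n)=\det\bigl(K(x_a,x_b)\bigr)_{1\le a,b\le n},\qquad \rho_0=1,
\end{equation}
depend, up to null sets, only on the operator. From now on $\rho_n$ denotes
these determinants.

A kernel always exists. For bounded $B$ let $\lambda_j$ be the non-zero
eigenvalues of $K_B$, with multiplicities, and let $\varphi_j$ be corresponding
orthonormal eigenfunctions. The function $\sum_j|\lambda_j||\varphi_j|^2$ is
integrable, and we set all $\varphi_j$ equal to zero on the null set where it is
infinite. Then
\begin{equation}\label{eig}
K(x,y)=\sum_j\lambda_j\varphi_j(x)\overline{\varphi_j(y)}
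\end{equation}
converges absolutely at every point of $B^2$, and also in $L^2(B^2)$. It is a
kernel of $K_B$, since $\tr K_A=\sum_j\lambda_j\int_A|\varphi_j|^2$ for
$A\subset B$. Let $B_N$ be the ball of radius $N$ about a fixed point, and let
$B_0=\emptyset$. Using the series for $B_N$ on $B_N^2\setminus B_{N-1}^2$ gives a
kernel of $K$. Conversely, whatever kernel is given, inside a fixed bounded set
we may compute with (\ref{eig}).

\head{Definition 2} A random point field is determinantal with kernel $K$ if
it has the correlation functions (\ref{rho}).

\head{Theorem 1} (Macchi [Ma], Soshnikov [So, Theorem 3])
{\it Let $K$ be a Hermitian locally trace class operator on $L^2(E)$. If
$0\le K\le 1$, there is exactly one determinantal random point field with kernel
$K$. Otherwise there is none.}

\head{Remark 1} Two methods of proof are standard. The first goes back to
Macchi, who treated continuous trace class kernels with $0\le K<1$; see [So] and
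Shirai and Takahashi [ST1] for the general case. It expresses the distribution in
$B$ through the operator $K_B(1-K_B)^{-1}$. In [So] this requires the
multiplicativity of Fredholm determinants, traces of exterior products, and a
separate limiting argument when $\|K\|=1$.

The second method starts from projections. The simplest proof known to us is
that of Hough, Krishnapur, Peres and Vir\'ag [HKPV, Theorem 22]. They normalize
the density of the field of a finite rank projection and find its lower
correlation functions by integrating out variables and applying the
Cauchy--Binet formula. They then average over projections chosen by Bernoulli
variables, identify the average by Cauchy--Binet again, and pass from finite to
infinite rank. The necessity of $K\le1$ follows by thinning. Lyons
[Ly, \S3.3] replaces the averaging by weak limits and a dilation.

Of the steps just listed from [HKPV] we keep only a computation similar to the
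first, the normalization (Lemma 1). Applied to $K_B$ it gives both necessary
inequalities. Applied to $K_B$ minus a non-negative finite rank operator it
gives sufficiency (Lemma 3). The remainder is bookkeeping with generating
functions, which also proves uniqueness, and the usual passage from bounded sets
to $E$. We do not recover the representation of the field as a mixture of
projection fields, which is an additional result of [HKPV].

\head{Remark 2} The identities we use are known. Lemma 1 is Fredholm's
expansion. Lemma 2 and the inclusion--exclusion formula (\ref{jan}) are classical
(see [Ma] and [DVJ, Chapter 5]). The kernel $K^x$ in Lemma 3 is the Palm kernel
of [ST1], and the ``base times height'' rule that produces it is used in
[HKPV, Proposition 19] to sample projection fields. The factorization
(\ref{key}) appears in Nishigaki [N, (6) and (14)], where it is derived, for a
field that is already given, from the formula involving $K_B(1-K_B)^{-1}$. In
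finite dimensions existence has been proved by block elimination; see Kassel and
L\'evy [KL, \S3], and compare [ST2] for discrete $E$. Our contribution is the
observation that (\ref{key}) can be obtained directly, before any field is known
to exist, and that it then proves the general theorem. We have not seen this
argument elsewhere.
\medskip

Section 2 proves uniqueness and necessity, and Section 3 proves existence. Apart
from elementary analysis, we rely only on the spectral decomposition of a
Hermitian trace class operator, used above, and on Kolmogorov's extension
theorem.

\section{Generating Functions. Uniqueness and Necessity}

\head{Lemma 1} {\it Let $B$ be bounded and let $T$ be a Hermitian trace class
operator on $L^2(B)$, with a kernel $T(x,y)$ and non-zero eigenvalues
$\lambda_j$. Then the determinants below are integrable, and for every
$t\in\bbC$
\begin{equation}\label{fred}
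\sum_{n\ge0}\frac{t^n}{n!}\int_{B^n}\det\bigl(T(x_a,x_b)\bigr)_{1\le a,b\le n}\,dx
=\prod_j(1+t\lambda_j),
\end{equation}
where the series converges absolutely.}

\head{Proof} We may take the kernel in the form (\ref{eig}). Expand the
determinant by linearity in each row, and then move the factor
$\varphi_{j_b}(x_b)$ into column $b$:
$$
\det\bigl(T(x_a,x_b)\bigr)=\sum_{j_1,\dots,j_n}\lambda_{j_1}\cdots\lambda_{j_n}
\det\Bigl(\overline{\varphi_{j_a}(x_b)}\,\varphi_{j_b}(x_b)\Bigr)_{1\le a,b\le n}.
$$
Each determinant on the right has $L^1$ norm at most $n!$, and
$\sum|\lambda_j|<\infty$, so we may integrate term by term. Column $b$ depends
only on $x_b$, so the determinant integrates to $\det(\delta_{j_aj_b})$. This is
$1$ if the indices are distinct and $0$ otherwise. The $n$-th term of
(\ref{fred}) is therefore $t^n\sum_{j_1<\dots<j_n}\lambda_{j_1}\cdots\lambda_{j_n}$,
and the series is the expansion of the absolutely convergent product. \eop

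Suppose that all $\rho_n$ are non-negative almost everywhere. This holds in both
directions of the theorem: by Definition 1 if the field exists, and by
(\ref{eig}) if $K\ge0$, since $\rho_n$ is then a Gram determinant. Given disjoint
bounded sets $A_1,\dots,A_r$ and $z\in\bbC^r$, let $g$ equal $z_j$ on $A_j$ and
$1$ elsewhere. Put
\begin{equation}\label{F}
F(z)=\sum_{n\ge0}\frac1{n!}\int_{E^n}\rho_n(x)\prod_{i=1}^n\bigl(g(x_i)-1\bigr)\,dx .
\end{equation}
By Lemma 1 with $B=\bigcup A_j$, the series converges absolutely and locally
uniformly, so $F$ is entire.

\head{Lemma 2} {\it Suppose that all $\rho_n$ are non-negative almost
everywhere. A random point field is determinantal with kernel $K$ if and only if
\begin{equation}\label{gen}
\bbE\prod_{j=1}^r z_j^{\#_{A_j}}=F(z)
\end{equation}
for all disjoint bounded $A_1,\dots,A_r$ and all $z\in\bbC^r$.}

\head{Proof} Take $z_j=1+t_j$ with $t_j\ge0$. Expand the left side of
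(\ref{gen}) by the binomial theorem, and the right side using
$g-1=\sum t_j\chi_{A_j}$ and the symmetry of $\rho_n$. All terms are
non-negative, and the coefficients of $\prod t_j^{n_j}/n_j!$ are the two sides of
(\ref{corr}). Thus (\ref{gen}) implies (\ref{corr}), and (\ref{corr}) implies
(\ref{gen}) on $[1,\infty)^r$. In the latter case the left side of (\ref{gen}) is
a power series in $z$ that converges on $[1,\infty)^r$. It is therefore entire,
and equals $F$ everywhere. \eop

\head{Proof of uniqueness in Theorem 1} By (\ref{gen}), $K$ determines the joint
distribution of the numbers of particles in disjoint bounded sets. Splitting
sets into disjoint pieces gives the same for any finite family of bounded sets.
The corresponding events form an algebra that generates the $\sigma$-algebra of
$X$. \eop

\head{Proof of necessity in Theorem 1} Suppose the field exists. Let $B$ be
bounded and let $\lambda_j$ be the non-zero eigenvalues of $K_B$. By Lemmas 1
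and 2,
$$
\bbE\,z^{\#_B}=\prod_j\bigl(1+(z-1)\lambda_j\bigr).
$$
The left side is positive for $z>0$. If some $\lambda_j$ were negative or greater
than $1$, the right side would vanish at $z=1-1/\lambda_j>0$. Hence
$0\le K_B\le1$ for all bounded $B$. Functions with bounded support are dense in
$L^2(E)$, so $0\le K\le1$. \eop

\head{Remark 3} For $\lambda_j>1$ this is the argument of [So]. Allowing $z>1$
excludes negative eigenvalues as well, with no continuity assumption on the
kernel.

\section{Janossy Densities and Construction of the Field}

Assume $0\le K\le1$. Fix a bounded set $B$ and use the kernel (\ref{eig}) on it.
Inclusion--exclusion suggests the following candidate for the density of the
event that the particles in $B$ are exactly $x=(x_1,\dots,x_k)$, the Janossy
density:
\begin{equation}\label{jan}
p_k(x)=\sum_{m\ge0}\frac{(-1)^m}{m!}\int_{B^m}\rho_{k+m}(x,y)\,dy .
\end{equation}
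We take (\ref{jan}) as a definition. The main point is its sign.

\head{Lemma 3} {\it If $0\le K\le 1$, then for every $k\ge0$ and $x\in B^k$ the
series (\ref{jan}) converges and $p_k(x)\ge0$.}

\head{Proof} Since $K\ge0$, we have $K(u,u')=\langle v(u),v(u')\rangle$, where
$v(u)=(\sqrt{\lambda_j}\,\varphi_j(u))_j\in\ell^2$. Thus $\rho_{k+m}(x,y)$ is the
Gram determinant of the vectors $v(x_1),\dots,v(x_k),v(y_1),\dots,v(y_m)$. Let $Q$
be the orthogonal projection onto the orthogonal complement of
$V={\rm span}\{v(x_1),\dots,v(x_k)\}$. Replacing each $v(y_i)$ by $Qv(y_i)$
subtracts from it a combination of the first $k$ vectors. This preserves the Gram
determinant and makes the Gram matrix block diagonal. Hence
\begin{equation}\label{gram}
\rho_{k+m}(x,y)=\rho_k(x)\det\bigl(K^x(y_a,y_b)\bigr)_{1\le a,b\le m},
\end{equation}
where $K^x(u,u')=\langle Qv(u),Qv(u')\rangle$. Let $e_1,\dots,e_s$ be an
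orthonormal basis of $V$ and put $\psi_i(u)=\langle v(u),e_i\rangle$. Then
$|\psi_i(u)|^2\le K(u,u)$, so $\psi_i\in L^2(B)$, and at every point of $B^2$
$$
K^x(u,u')=K(u,u')-\sum_{i=1}^s\psi_i(u)\overline{\psi_i(u')}.
$$
So $K^x(u,u')$ is a kernel, condition (\ref{trace}) included, of an operator
$K^x$ obtained from $K_B$ by subtracting a non-negative operator of finite rank.
In particular $K^x$ is Hermitian and trace class, and $K^x\le K_B\le1$. By
(\ref{gram}) and Lemma 1 with $T=K^x$ and $t=-1$,
\begin{equation}\label{key}
p_k(x)=\rho_k(x)\prod_j\bigl(1-\lambda_j(K^x)\bigr)\ge0 .
\end{equation}
\eop

\head{Proof of existence in Theorem 1} The functions $p_k$ are measurable by
(\ref{jan}) and non-negative by Lemma 3. Put the measure $p_k(x)\,dx/k!$ on $B^k$
for each $k\ge0$ and forget the order of the coordinates. This gives a measure
$P_B$ on the finite configurations in $B$.

Let $A_1,\dots,A_r\subset B$ be disjoint. Multiply out the product in (\ref{F}),
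choosing $g(x_i)$ in $k$ factors and $-1$ in the other $m$. By the symmetry of
$\rho_n$,
\begin{equation}\label{expand}
\begin{split}
F(z)&=\sum_{k,m\ge0}\frac{(-1)^m}{k!\,m!}\int_{B^k}\int_{B^m}
\rho_{k+m}(x,y)\prod_{i=1}^kg(x_i)\,dy\,dx\\
&=\sum_{k\ge0}\frac1{k!}\int_{B^k}p_k(x)\prod_{i=1}^kg(x_i)\,dx
=\int\prod_{j=1}^rz_j^{\#_{A_j}}\,dP_B .
\end{split}
\end{equation}
Fubini's theorem applies because, with absolute values inserted, the double
series is at most $\sum_n\frac{(1+\sup|g|)^n}{n!}\int_{B^n}\rho_n$, which is finite
by Lemma 1. Taking all $z_j=1$ shows that $P_B$ has total mass $1$. Lemma 2 and
the proof of uniqueness apply verbatim with $B$ in place of $E$. So by
(\ref{expand}), $P_B$ is the unique determinantal field in $B$ with kernel $K_B$.
If $B\subset B'$ and $B'$ is bounded, the restriction of $P_{B'}$ to $B$ is also
such a field, and therefore equals $P_B$.

It remains to join the fields $P_{B_N}$. As a measurable space, $X$ is the
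product over $N\ge1$ of the spaces $X_N$ of finite configurations in
$B_N\setminus B_{N-1}$, and these are standard Borel spaces ([DVJ, \S9.1]).
Kolmogorov's extension theorem ([Ka, Theorem 6.14]) states that, for standard
Borel spaces $X_N$, any consistent sequence of probability measures on
$X_1\times\dots\times X_N$ is the sequence of marginals of a probability measure
on $\prod_NX_N$. We obtain a random point field whose restriction to each $B_N$
is $P_{B_N}$. It satisfies (\ref{corr}), because any finite family of bounded
sets lies in some $B_N$. This completes the proof of Theorem 1. \eop

\head{Remark 4} Formula (\ref{key}) gives the distribution of the field in $B$
for every locally trace class $K$ with $0\le K\le1$, whether or not $1$ is an
eigenvalue of $K_B$. Its first factor vanishes when two of the $x_i$ coincide, so
the field almost surely has no multiple particles. Theorem 1 therefore also holds
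under the convention that configurations have no repetitions.

\end{document}
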